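# Corrected Diffusion Approximations for Sequential Experimentation: Maximum Volatility Adapts in the Wrong Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decision maker who runs weakly informative experiments to learn which of two hypotheses is true, then stops and collects a discounted reward. Araman and Caldentey showed that in the diffusion limit she should maximize the volatility of her belief. Outside the limit, they proposed re-maximizing volatility after every observation. We ask whether this adaptation helps, and find that at leading order it hurts. If each log-likelihood ratio is of order $k^{-1/2}$, freezing the policy at a suitable belief always does as well up to $O(1/k)$, and can do better by order $k^{-1/2}$. The same holds for maximizing information gain.

We then identify the right adaptation, which weights the two Kullback–Leibler numbers of an experiment by the shares of continuation value earned under the two hypotheses. Its optimality gap is $O(1/k)$, uniformly over menus, rewards and priors. Every rule that ignores the rewards can lose order $k^{-1/2}$. In a crowdvoting example, maximum volatility is asymptotically the worst of all experimentation rules and minimum volatility is the best.

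*Keywords:* sequential experimentation, optimal stopping, corrected diffusion approximation, myopic policies, crowdvoting

## 1. Introduction

A decision maker (DM) is unsure which of two hypotheses holds. Before acting she can run experiments from a menu, at the cost of delay. Araman and Caldentey (2022), henceforth AC, study this problem when experiments arrive at a rate of order $k$ and each moves the belief by order $k^{-1/2}$. In the limit, it is optimal to repeat one experiment, the one that makes the belief most volatile.

For finite $k$, AC recommend the *Maximum Volatility* (MV) policy, which maximizes the variance of the next posterior given the current belief. The limit cannot tell us whether this dependence on the belief is useful, because its effect vanishes there. This leads to our question: **how should the choice among weak experiments respond to the belief, and does MV respond in the right direction?**

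Let $I_0$ and $I_1$ be the expected evidence that an experiment yields for the truth under $\theta_0$ and under $\theta_1$. Let $\delta$ be the probability of $\theta_0$. To the relevant order, both MV and a near-optimal policy maximize
$$wI_0+(1-w)I_1 .$$
The right weight $w$ is the share of continuation value earned under $\theta_0$, and it *increases* with $\delta$. The weight used by MV is $2-3\delta$.

We prove three results.

1. The right weight solves a scalar differential equation. The resulting policy has gap $O(1/k)$, with a non-asymptotic bound that does not depend on the numbers of experiments, outcomes or actions (Theorem 1). This order is attained.
2. In every instance, MV is matched to the same accuracy by a static rule (Theorem 2).
3. The loss of order $k^{-1/2}$ has an exact formula (Theorem 3). It shows when MV is strictly worse than a static rule, and that no reward-independent rule can match Theorem 1.

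The first-order effects arise when the best experiments have volatilities within a factor $1+O(k^{-1/2})$ of each other. Symmetry produces such ties, for example when a seller compares two interchangeable prototypes.

## 2. Related Literature

Our work touches two streams of research. The first concerns diffusion approximations. AC provide the model, the maximum volatility principle and the solution of the limiting stopping problem, but no convergence rate. Kuang and Wager (2024) develop related limits for bandits.

The closest rate result is due to Abeille, Bouchard and Croissant (2023). For finite-horizon jump control without stopping, they bound the loss of the diffusion policy by a term that is at best $O(k^{-1/2})$, and they construct correction terms. Their bounds depend on the Hölder regularity of the limiting Hessian, which in our problem jumps at the stopping boundary. We obtain an explicit corrected policy with a uniform $O(1/k)$ guarantee.

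We borrow three classical ideas: correcting a diffusion by third moments (Siegmund 1979), using smooth pasting to make overshoot a second-order cost (Chernoff 1965), and maximizing the ratio of reward to a harmonic function (Beibel and Lerche 1997).

The second stream is sequential design. Criteria based on Kullback–Leibler (KL) numbers go back to Bradt and Karlin (1956), Chernoff (1959) and Whittle (1965). With two hypotheses, the rule of Naghshvar and Javidi (2012) uses the weight $w=\delta$. Keener (1984), Lalley and Lorden (1986) and Peng and Cheng (2026) refine Chernoff's asymptotics, and Li and Liu (2026) rank experiments by KL dominance. These asymptotic results fix the experiments and let sampling costs or error probabilities vanish. Here error probabilities stay of order one, so the rewards enter the weight.

The myopic rules we examine belong to the class of Lindley (1956) and DeGroot (1962). The direction of our correction agrees with the confirmatory learning that Che and Mierendorff (2019) and Zhong (2022) find with Poisson signals.

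Section 3 presents the model and Section 4 the corrected policy. Section 5 treats myopic rules, and Section 6 gives the example. Proofs are in the Appendix.

## 3. Model Description

### 3.1 The Experimentation Process

The DM assigns probability $\delta$ to $\theta_0$. We write $z=\log(\delta/(1-\delta))$ and regard functions of the belief as functions of either variable. Primes denote $d/d\delta$ and dots denote $d/dz$. The prior is $\delta_0\in(0,1)$, with log-odds $z_0$.

An experiment $\mathcal E$ in a finite menu $\mathscr E$ has finitely many outcomes $x$, with probabilities $Q(x,\mathcal E,\theta)>0$. Outcome $x$ moves $z$ by
$$\ell(x,\mathcal E)=\log\frac{Q(x,\mathcal E,\theta_0)}{Q(x,\mathcal E,\theta_1)}.$$
Let $h=\max_{x,\mathcal E}|\ell|$. The KL numbers are $I_0(\mathcal E)=\mathbb E_{\theta_0}[\ell]$ and $I_1(\mathcal E)=-\mathbb E_{\theta_1}[\ell]$. For real $w$, define
$$K_{\mathcal E}(w)=wI_0(\mathcal E)+(1-w)I_1(\mathcal E),\qquad K^*(w)=\max_{\mathcal E}K_{\mathcal E}(w),\qquad \kappa=K^*(1/2).$$
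We assume $\kappa>0$.

**Lemma 1 (One Observation).** *For each $\mathcal E$ there is a nonnegative measure $\nu_{\mathcal E}$ on $[-h,h]$, with $\int d\nu_{\mathcal E}=I_1$ and $\int e^u\,\nu_{\mathcal E}(du)=I_0$, such that the posterior $\delta_1$ satisfies*
$$\mathbb E_\delta[\varphi(\delta_1)]-\varphi(\delta)=(1-\delta)\int\big[\delta^2(1-\delta)\varphi''\big](z+u)\,\nu_{\mathcal E}(du) \tag{1}$$
*for all $\varphi\in C^2(0,1)$. Moreover, $|I_0-I_1|\le h\kappa$.*

### 3.2 The Optimization Problem

On stopping, the DM takes one of finitely many actions and earns
$$G(\delta)=\max_a\{\delta\,\mathcal R(a,\theta_0)+(1-\delta)\,\mathcal R(a,\theta_1)\}.$$
Individual rewards may be negative, but we assume $G>0$ on $[0,1]$. This is harmless: never stopping earns zero, so adding an action with a small positive constant reward changes the value by at most that reward. A clairvoyant earns $\bar G(\delta)=\delta G(1)+(1-\delta)G(0)\ge G(\delta)$.

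Experiments occur at Poisson rate $\Lambda$ and rewards are discounted at rate $r>0$. With $\rho=\Lambda/(\Lambda+r)$, the optimal value is
$$\Pi=\sup\ \mathbb E[\rho^N G(\delta_N)].$$
Here $\delta_n$ is the belief after $n$ observations, and the supremum is over experimentation rules and stopping times $N$. For a given experimentation rule $\pi$, we write $\Pi^\pi$ for the supremum over $N$ alone. Values are evaluated at the prior unless stated otherwise.

Define $\gamma>1$ and $\varepsilon$ by
$$\gamma(\gamma-1)=\frac{r}{\Lambda\kappa},\qquad \varepsilon=\gamma h.$$
Under AC's scaling, $\gamma$ converges to their exponent of the same name and $\varepsilon=O(k^{-1/2})$.

**Assumption 1 (Weak Experiments).** *$\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le 1/15$ is a sufficiently small universal constant.*

## 4. Corrected Diffusion Approximation

### 4.1 The Free Boundary Problem

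Call a function $K$ an *index* if it is $h\kappa$-Lipschitz and $\kappa/2\le K(1/2)\le\kappa$. By Lemma 1, $K^*$ is an index. On $[-2\gamma,2\gamma]$ every index is at least $\kappa/3$, so there
$$0<q(w):=\frac{r}{\Lambda K(w)}\le3\gamma(\gamma-1).$$
Thus $w(1-w)+q(w)$ is positive on $[0,1]$ and negative at $\pm2\gamma$. Let $w_-<0$ and $w_+>1$ be its zeros nearest to $[0,1]$. Consider the system
$$\dot w=w(1-w)+q(w),\qquad \dot V=(w-\delta)V. \tag{2}$$
In terms of $\delta$, it reads
$$\Lambda K(w)\,\delta^2(1-\delta)^2V''=rV,\qquad w=\frac{\delta\,[V+(1-\delta)V']}{V}. \tag{3}$$
For constant $K$, this is AC's equation. The bracket is the value at $\delta=1$ of the tangent to $V$, which represents the continuation value conditional on $\theta_0$. So $w$ is the share of value earned under $\theta_0$.

**Proposition 1.** *For each index and prior, (2) has a unique solution on $\mathbb R$ such that $w(z_0)\in(w_-,w_+)$, $V\ge G$ everywhere, and $V=G$ somewhere in each of $(-\infty,z_0]$ and $[z_0,\infty)$. The weight $w$ increases strictly from $w_-$ to $w_+$. The solution varies continuously, in the locally uniform sense, under uniform perturbations of $q$.*

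Let $z_-\le z_0\le z_+$ be the nearest points at which $V=G$.

### 4.2 A Uniformly Near-Optimal Policy

> **Value-Weighted Policy (W).** Solve (2) with $K=K^*$. While $z\in(z_-,z_+)$, run an experiment that maximizes $w(z)I_0(\mathcal E)+(1-w(z))I_1(\mathcal E)$. Otherwise stop.

Let $\Pi^W$ be the payoff of this policy, with these thresholds.

**Theorem 1.** *There is a universal constant $C$ such that every instance satisfying Assumption 1 has*
$$\max\{\Pi-\Pi^W,\ |\Pi-V|\}\ \le\ C\varepsilon^2(\bar G-\Pi)+C\gamma(\gamma-1)h^2\,\bar G\ \le\ 2C\varepsilon^2\bar G .$$

The first term is a fraction of the unavoidable cost of learning. The second pays for overshoot. The proof needs only the two actions that are optimal at $z_\pm$, so AC's reduction to pairs of actions survives with the same error.

The order of the bound cannot be improved.

**Proposition 2.** *Fix $\gamma>1$, $G=\max\{\delta,1-\delta\}$ and $\delta_0=1/2$. There are $c>0$ and instances with $h\to0$ in which two experiments have the same pair $(I_0,I_1)$, yet deleting one of them lowers $\Pi$ by at least $ch^2$.*

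Since W may use only the remaining experiment, its gap can be of order $h^2$.

## 5. Myopic Experimentation Policies

### 5.1 The Direction of Adaptation

For $0\le\alpha<3/2$, let $\varphi_\alpha''=(\delta(1-\delta))^{-\alpha}$. The myopic rule $M_\alpha$ maximizes $\mathbb E_\delta[\varphi_\alpha(\delta_1)]$, breaking ties arbitrarily. Rule $M_0$ is MV, and $M_1$ maximizes expected Shannon information gain.

By (1), $M_\alpha$ maximizes
$$J_{\mathcal E}(\delta)=\int\frac{e^{(2-\alpha)u}}{(1-\delta+\delta e^u)^{3-2\alpha}}\,\nu_{\mathcal E}(du).$$
Put $m(\delta)=2-\alpha-(3-2\alpha)\delta$. The integrand equals $1+m(\delta)(e^u-1)+O(h^2)$. Its derivative in $\delta$ equals $-(3-2\alpha)(e^u-1)(1+O(h))$. Since $\nu_{\mathcal E}$ has mass at most $2\kappa$,
$$J_{\mathcal E}(\delta)=K_{\mathcal E}(m(\delta))+O(h^2\kappa),\qquad J_{\mathcal E}'(\delta)=-(3-2\alpha)\big[I_0-I_1+O(h^2\kappa)\big], \tag{4}$$
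with universal constants.

The myopic weight $m$ decreases with $\delta$, while the weight in Proposition 1 increases. The next result freezes the myopic rule where the two weights cross.

**Theorem 2 (Freezing).** *There is a universal constant $C$ with the following property. In every instance satisfying Assumption 1, and for every $\alpha\in[0,3/2)$, there are a belief $\delta^*$ and a lottery $\lambda$ over the maximizers of $J_{\mathcal E}(\delta^*)$ such that drawing every experiment independently from $\lambda$ gives*
$$\Pi^\lambda\ \ge\ \Pi^{M_\alpha}-C\varepsilon^2\bar G .$$

The myopic rule is allowed to stop optimally here, so the result also covers AC's thresholds. It does not contradict their numerical finding that MV beats their static policy, whose experiment is selected by a different criterion.

### 5.2 The Exact First-Order Loss

We now adopt AC's scaling. Fix $G$, $r$, $\delta_0$, the menu labels and the outcome sets. In instance $k$ the arrival rate is $k\Lambda$, and
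$$Q^k(x,\mathcal E,\theta)\to\mathcal Q(x,\mathcal E)>0,\qquad \sqrt k\,\ell^k(x,\mathcal E)\to\xi(x,\mathcal E).$$
Assume $\sigma^2:=\Lambda\max_{\mathcal E}\sum_x\mathcal Q\xi^2>0$. Let $(\tilde V,\tilde w)$ be the solution in Proposition 1 for the constant $q=2r/\sigma^2$.

**Assumption 2.** *(i) For each $\mathcal E$, the sequence $\sqrt k\,(K^k_{\mathcal E}(1/2)/\kappa^k-1)$ converges in $[-\infty,0]$. (ii) $\tilde V=G$ at exactly two points, $\tilde z_-<z_0<\tilde z_+$.*

Part (i) always holds along a subsequence. With two actions, part (ii) holds whenever the prior is in the continuation region, because $\tilde V$ is strictly convex.

Call $\mathcal E$ a *contender* if its limit in (i) is finite. For large $k$, W and $M_\alpha$ use only contenders. Expanding $I_0-I_1=\mathbb E_{\theta_1}[\ell e^\ell-2e^\ell+2+\ell]$ shows that a contender has
$$c_{\mathcal E}(w):=\lim_k\sqrt k\Big(\frac{K^k_{\mathcal E}(w)}{\kappa^k}-1\Big)=c_{\mathcal E}(1/2)+s_{\mathcal E}\Big(w-\frac12\Big),\qquad s_{\mathcal E}=\frac{\sum_x\mathcal Q\xi^3}{3\sum_x\mathcal Q\xi^2}.$$
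Define the loss rate
$$B(\delta,\mathcal E)=\max_{\mathcal E'}c_{\mathcal E'}(\tilde w(\delta))-c_{\mathcal E}(\tilde w(\delta)),$$
where the maximum is over contenders.

Let $\pi$ be a map from beliefs to contenders that is constant between finitely many breakpoints. We say that Markov rules $\pi_k$ have *limit* $\pi$ if, on each compact set without breakpoints, $c_{\pi_k(\delta)}=c_{\pi(\delta)}$ for all large $k$.

**Theorem 3.** *Let Assumption 2 hold, and let $\pi_k$ be any rules that use only contenders. Let $\mathcal E_n$ be the experiment chosen at $\delta_n$, and $T$ the exit time from W's continuation interval. Then*
$$\sqrt k\,(\Pi-\Pi^{\pi_k})=(1-\rho)\,\mathbb E\sum_{n<T}\rho^n\,\tilde V(\delta_n)B(\delta_n,\mathcal E_n)+o(1). \tag{5}$$
*If the rules have limit $\pi$, this converges to*
$$\Gamma(\pi)=\mathbb E\int_0^\tau re^{-rt}\,\tilde V(\tilde\delta_t)\,B\big(\tilde\delta_t,\pi(\tilde\delta_t)\big)\,dt, \tag{6}$$
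*where $d\tilde\delta_t=\sigma\tilde\delta_t(1-\tilde\delta_t)\,dW_t$ for a Wiener process $W_t$, and $\tau$ is the exit time of the log-odds from $(\tilde z_-,\tilde z_+)$.*

By (4), $M_\alpha$ has a limit $\pi_\alpha(\delta)\in\arg\max_{\mathcal E}c_{\mathcal E}(m(\delta))$.

**Corollary 1.** *Let $\delta^*$ solve $\tilde w(\delta^*)=m(\delta^*)$, and let $\mathcal E^*$ maximize $c_{\mathcal E}(m(\delta^*))$. Then $\Gamma(\mathcal E^*)\le\Gamma(\pi_\alpha)$. The inequality is strict if $\pi_\alpha$ uses experiments with different slopes $s_{\mathcal E}$ on two open subintervals of the continuation interval.*

## 6. Illustrative Example: Choosing Between Two Prototypes

A seller wants to launch the more popular of two prototypes, so $G=\max\{\delta,1-\delta\}$. Her prior is $1/2$. Each visitor sees one prototype and either votes for it or abstains, according to a logit model in which abstention has attraction score 1.

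Under $\theta_0$, prototypes 1 and 2 have scores $ve^{\zeta/\sqrt k}$ and $v$. Under $\theta_1$ the scores are swapped. We take $\zeta>0$ and $ve^{\zeta/\sqrt k}<1$, so most visitors abstain.

By symmetry both displays are contenders, and
$$\sigma^2=\frac{\Lambda\zeta^2v}{(1+v)^2},\qquad c_1(w)=-c_2(w)=s\Big(w-\frac12\Big),\qquad s=\frac{\zeta(1-v)}{3(1+v)}>0.$$
Symmetry and uniqueness give $w=1/2$ at $\delta=1/2$. For large $k$, W therefore displays the current favorite.

A display with predicted vote probability $p$ has posterior variance proportional to $1/(p(1-p))$, with the same factor for both displays. Since $p<1/2$, MV displays the underdog. So here W is exactly the *minimum* volatility rule.

**Proposition 3.** *Let $\gamma>1$ solve $\gamma(\gamma-1)=2r/\sigma^2$, and put*
$$\Gamma_0=\frac{s\,\gamma(\gamma-1)}{2(2\gamma-1)}\left[\log\frac{\gamma}{\gamma-1}-\frac{2}{2\gamma-1}\right]>0.$$
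*The scaled relative gaps converge as follows.*

| Experimentation rule | $\lim\sqrt k\,(\Pi-\Pi^\pi)/\Pi$ |
|---|---|
| Minimum volatility | $0$ |
| Either static display | $\Gamma_0$ |
| Maximum volatility or maximum information gain | $2\Gamma_0$ |

*No sequence of experimentation rules has a limit superior greater than $2\Gamma_0$.*

In AC's limit, experiments can be chosen without knowing the rewards. The same menu shows that this decoupling fails at the next order.

**Proposition 4.** *There are two reward functions $G^+$ and $G^-$ such that, for every sequence of experimentation rules $\pi_k$ used for both,*
$$\liminf_{k\to\infty}\ \sqrt k\max_{G\in\{G^+,G^-\}}(\Pi-\Pi^{\pi_k})>0,$$
*even though stopping is optimized separately for each.*

This covers both of AC's policies, Chernoff's rule and the weight $w=\delta$. Policy W has gap $O(1/k)$ for each reward function.

## 7. Conclusion

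Up to an error of order $1/k$, a weak experiment is summarized by its two KL numbers, and they should be weighted by the value earned under each hypothesis. Maximum volatility and information gain move the weight in the opposite direction, so their adaptivity is useless or harmful at first order.

Our results require two hypotheses and weak experiments, and we have not computed the universal constants. Proposition 2 shows that greater accuracy requires information beyond the KL numbers, such as how an experiment overshoots the thresholds.

## Appendix: Proofs

In the proofs of the lemmas and of Theorems 1 and 2, constants in $O(\cdot)$ are universal. Elsewhere they may depend on the fixed data.

**Proof of Lemma 1.** Put $f=\varphi/(1-\delta)$. Differentiation gives $g:=\ddot f-\dot f=\delta^2(1-\delta)\varphi''$. Variation of constants gives
$$f(z+\ell)=f(z)+\dot f(z)(e^\ell-1)+\int_0^\ell(e^{\ell-u}-1)\,g(z+u)\,du. \tag{A1}$$
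Define $\nu_{\mathcal E}$ by
$$\int\psi\,d\nu_{\mathcal E}=\mathbb E_{\theta_1}\int_0^\ell(e^{\ell-u}-1)\psi(u)\,du.$$
For $\psi\ge0$, the inner oriented integral is nonnegative for either sign of $\ell$.

Bayes' rule gives $\mathbb E_\delta[\varphi(\delta_1)]=(1-\delta)\mathbb E_{\theta_1}[f(z+\ell)]$. Since $\mathbb E_{\theta_1}[e^\ell]=1$, (A1) yields (1).

The choices $\psi=1$ and $\psi=e^u$ give $\mathbb E_{\theta_1}[e^\ell-1-\ell]=I_1$ and $\mathbb E_{\theta_1}[\ell e^\ell-e^\ell+1]=I_0$. Integrating $|e^u-1|\le h(e^u+1)/2$ gives $|I_0-I_1|\le h\kappa$. $\square$

**Proof of Proposition 1.** For $\omega\in(w_-,w_+)$, let $w_\omega$ solve the first equation of (2) with $w_\omega(z_0)=\omega$. The vector field is Lipschitz and positive between its zeros $w_\pm$. Hence $w_\omega$ is defined on $\mathbb R$, increases strictly from $w_-$ to $w_+$, and increases strictly in $\omega$. Put
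$$V_\omega(z)=\exp\int_{z_0}^z\big(w_\omega(y)-\delta(y)\big)dy,\qquad A_-(\omega)=\sup_{z\le z_0}\frac G{V_\omega},\qquad A_+(\omega)=\sup_{z\ge z_0}\frac G{V_\omega}.$$

The function $w_\omega$ is below 0 at some finite point and above 1 at another. This persists under small changes of $(\omega,q)$. By monotonicity, $V_\omega$ grows exponentially at both ends, uniformly under such changes. So both suprema are attained and are continuous in $(\omega,q)$. The required solutions are exactly the functions $V=AV_\omega$ with $A=A_-(\omega)=A_+(\omega)$.

*Existence.* $A_-$ is nondecreasing and $A_+$ is nonincreasing. As $\omega\uparrow w_+$, we have $w_\omega\to w_+$ locally uniformly. Thus $\limsup V_\omega(z)\le e^{-(w_+-1)(z_0-z)}$ for each $z<z_0$. Since $\min G>0$, this gives $A_-\to\infty$. Similarly $A_+\to\infty$ as $\omega\downarrow w_-$. Hence $A_--A_+$ has a zero.

*Uniqueness.* Suppose $\omega_1<\omega_2$ are both zeros. By monotonicity, all four suprema have one value $A$. The supremum $A_+(\omega_2)$ is attained only at $z_0$, since otherwise $A_+(\omega_1)>A_+(\omega_2)$. So $A=G(\delta_0)$. Both $AV_{\omega_1}$ and $AV_{\omega_2}$ are then tangent at $\delta_0$ to the payoff line of an optimal action. By (2), $\omega_1=\omega_2$, a contradiction.

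*Continuity.* The jointly continuous function $A_--A_+$ changes sign strictly at its unique zero. That zero, and hence the solution, is therefore continuous in $q$. $\square$

For the next two lemmas, fix an index $K$ with solution $(V,w)$, and put
$$\Delta(\delta,\mathcal E)=1-\frac{K_{\mathcal E}(w(\delta))}{K(w(\delta))}.$$

**Lemma 2.** *For every belief and experiment,*
$$\rho\,\mathbb E_\delta[V(\delta_1)]-V(\delta)=-(1-\rho)V(\delta)\big[\Delta(\delta,\mathcal E)+O(\varepsilon^2)\big]. \tag{A2}$$
*Within log-odds distance $h$ of a point where $V=G$, we have $0\le V-G\le O(\gamma(\gamma-1)h^2)\,G$.*

*Proof.* Let $f=V/(1-\delta)$. By (2), $\dot f=wf$ and $g=\ddot f-\dot f=q(w)f$. Also $|w|\le2\gamma$ and $|\dot w|=O(\gamma^2)$.

Over a step $u$ with $|u|\le h$, the function $\log f$ changes by $w(z)u+O(\varepsilon^2)$. Since $\log q$ is $3h$-Lipschitz in $w$, it changes by $O(\varepsilon^2)$. Hence
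$$g(z+u)=g(z)\big[1+w(z)(e^u-1)+O(\varepsilon^2)\big].$$
Lemma 1 and $K\ge\kappa/3$ now give
$$\mathbb E_\delta[V(\delta_1)]-V=qV\big[K_{\mathcal E}(w)+O(\varepsilon^2\kappa)\big]=\frac r\Lambda V\big[1-\Delta+O(\varepsilon^2)\big].$$
This is (A2), because $\rho r/\Lambda=1-\rho$.

At a contact point, $V$ is tangent to the payoff line $R$ of an optimal action. Apply (A1) to $(V-R)/(1-\delta)$. This function vanishes with its derivative at the contact point and has the same $g$. Since $f$ varies by a bounded factor over distance $h$, we get
$$V-G\le V-R\le O(\gamma(\gamma-1)h^2)\,V.$$
For small $\varepsilon_0$ this also gives $V\le2G$, which completes the proof. $\square$

For a given experimentation rule, let $T$ be the first $n\ge0$ with $z_n\notin(z_-,z_+)$. Write
$$P_N=\mathbb E[\rho^NG(\delta_N)],\qquad S_N=(1-\rho)\sum_{n<N}\rho^nV(\delta_n)\Delta(\delta_n,\mathcal E_n).$$

**Lemma 3 (Verification).**

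*(a) If a rule always has $\Delta\ge-O(\varepsilon^2)$, then from any starting belief and for any $N$,*
$$P_N\le V+O(\varepsilon^2)(\bar G-P_N).$$

*(b) For any rule and any $N\le T$,*
$$\mathbb E[\rho^NV(\delta_N)]=V-\mathbb E[S_N]+O(\varepsilon^2)(\bar G-P_N).$$

*(c) $P_T=\mathbb E[\rho^TV(\delta_T)]+O(\gamma(\gamma-1)h^2)\,\bar G$.*

*Proof.* (a) By (A2), there is $\eta=O(\varepsilon^2)$, $\eta\ge0$, such that $\hat\rho^{\,n}V(\delta_n)$ is a nonnegative supermartingale for $\hat\rho=\Lambda/(\Lambda+(1+\eta)r)$. So $\mathbb E[\hat\rho^NG(\delta_N)]\le V$.

As a function of $r$, $1-\rho^n$ is concave and vanishes at 0. Hence $\rho^n-\hat\rho^n\le\eta(1-\rho^n)$, and
$$P_N-V\le\eta\,\mathbb E[(1-\rho^N)G(\delta_N);N<\infty]\le\eta(\bar G-P_N).$$
The last step uses $G\le\bar G$ and the fact that $\bar G(\delta_n)$ is a positive martingale.

(b) Sum (A2), noting that $V(\delta_n)$ is bounded up to time $T$. By (3), $V$ is convex in $\delta$. It equals $G\le\bar G$ at both thresholds, so $V\le\bar G$ between them. The accumulated error is therefore at most $O(\varepsilon^2)$ times
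$$(1-\rho)\,\mathbb E\sum_{n<N}\rho^n\bar G(\delta_n)=\bar G-\mathbb E[\rho^N\bar G(\delta_N)]\le\bar G-P_N.$$

(c) On $\{T<\infty\}$, $z_T$ is within $h$ of a threshold. Apply Lemma 2 and $P_T\le\bar G$. $\square$

**Proof of Theorem 1.** With $K=K^*$, every rule has $\Delta\ge0$. Lemma 3(a) gives
$$\Pi-V\le O(\varepsilon^2)(\bar G-\Pi).$$
Policy W has $\Delta=0$, so parts (b) and (c) give
$$|V-\Pi^W|\le O(\varepsilon^2)(\bar G-\Pi^W)+O(\gamma(\gamma-1)h^2)\,\bar G.$$
Add the two inequalities and write $\bar G-\Pi^W=(\bar G-\Pi)+(\Pi-\Pi^W)$. For small $\varepsilon_0$, the term $O(\varepsilon^2)(\Pi-\Pi^W)$ can be absorbed on the left. This bounds $\Pi-\Pi^W$, and the second inequality then bounds $|\Pi-V|$. $\square$

**Proof of Proposition 2.** Let $\beta=\gamma-1/2$, and define $b>0$ by $\beta\tanh\beta b=1/2$. Take $d=b/(2j+1)$ with $j\to\infty$.

The *fine* experiment is a symmetric binary signal with $\ell=\pm d$. The *coarse* experiment gives a symmetric binary signal with $\ell=\pm2d$ with probability $p=\tanh(d/2)/(2\tanh d)$, and is uninformative otherwise. Both have $I_0=I_1=\kappa=d\tanh(d/2)$. Choose $\Lambda$ so that $r/\Lambda=\kappa(\beta^2-1/4)$.

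For $y>0$, let $H_y=2\sqrt{\delta(1-\delta)}\cosh yz$. By Bayes' rule, one fine or one coarse observation multiplies its expectation by, respectively,
$$\frac{\cosh yd}{\cosh(d/2)}\qquad\text{or}\qquad 1+p\Big(\frac{\cosh2yd}{\cosh d}-1\Big).$$
Both factors equal $1+\kappa(y^2-1/4)+O(d^4)$, locally uniformly in $y$. So we can choose $y=\beta+O(d^2)$ that makes the coarse factor exactly $1/\rho$. The fine factor is then $1/\rho+O(d^4)$.

The ratio $\Psi(z)=G/H_y=e^{|z|/2}/(2\cosh yz)$ is log-concave on each half-line. It has nondegenerate maxima at $|z|=b+O(d^2)$.

With the coarse experiment alone, $\rho^nH_y(\delta_n)$ is a positive martingale starting at 1, and $z_n\in2d\mathbb Z$. Since $b$ is an odd multiple of $d$, the value is at most
$$\sup_{z\in2d\mathbb Z}\Psi(z)\le\Psi(b)-c'd^2$$
for some $c'>0$.

With both experiments, use the fine one once and then the coarse one until $|z|=b$. There is no overshoot, so the payoff is $(1+O(d^4))\Psi(b)$. As $h=2d$, the claim follows. $\square$

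**Proof of Theorem 2.** Let $\mathscr E^\circ=\{\mathcal E:K_{\mathcal E}(1/2)\ge\kappa/2\}$. By (4) and Lemma 1, $J_{\mathcal E}=K_{\mathcal E}(1/2)+O(h\kappa)$. So for small $\varepsilon_0$, every maximizer of $J_{\mathcal E}(\delta)$ lies in $\mathscr E^\circ$.

*Step 1: the freezing point.* For a lottery $\lambda$ on $\mathscr E^\circ$, let $K_\lambda$, $J_\lambda$ and $D_\lambda$ be the $\lambda$-averages of $K_{\mathcal E}$, $J_{\mathcal E}$ and $D_{\mathcal E}:=I_0(\mathcal E)-I_1(\mathcal E)$. Then $K_\lambda$ is an index. Let $(V_\lambda,w_\lambda)$ be its solution.

The function $w_\lambda-m$ is strictly increasing. It changes sign, because $w_-<0<m(0)$ and $m(1)<1<w_+$. Its unique zero $\delta_\lambda$ is continuous in $\lambda$ by Proposition 1.

Map $\lambda$ to the set of lotteries supported on $\arg\max_{\mathcal E}J_{\mathcal E}(\delta_\lambda)$. This correspondence on a simplex has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\lambda$. Put $\delta^*=\delta_\lambda$ and $w^*=w_\lambda(\delta^*)=m(\delta^*)$.

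*Step 2: comparison at every belief.* Suppose $M_\alpha$ selects $\mathcal E$ at $\delta$, and let $\psi=J_{\mathcal E}-J_\lambda$. Then $\psi(\delta)\ge0\ge\psi(\delta^*)$. The first part of (4) gives
$$K_{\mathcal E}(w^*)-K_\lambda(w^*)\le O(h^2\kappa).$$

If $\delta>\delta^*$, then $\psi'\ge0$ somewhere between the two beliefs. The second part of (4) gives $D_{\mathcal E}-D_\lambda\le O(h^2\kappa)$, while $0<w_\lambda(\delta)-w^*\le4\gamma$.

If $\delta<\delta^*$, the same argument gives $D_{\mathcal E}-D_\lambda\ge-O(h^2\kappa)$, while $-4\gamma\le w_\lambda(\delta)-w^*<0$.

In both cases, and trivially when $\delta=\delta^*$, the weight $w=w_\lambda(\delta)$ satisfies
$$K_{\mathcal E}(w)-K_\lambda(w)=K_{\mathcal E}(w^*)-K_\lambda(w^*)+(w-w^*)(D_{\mathcal E}-D_\lambda)\le O(\varepsilon^2\kappa).$$

*Step 3: payoffs.* Relative to the index $K_\lambda$, the rule $M_\alpha$ has $\Delta\ge-O(\varepsilon^2)$. Lemma 3(a) gives $\Pi^{M_\alpha}\le V_\lambda+O(\varepsilon^2)\bar G$.

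Under the lottery, $\Delta$ has conditional mean zero, so $\mathbb E[S_T]=0$. Parts (b) and (c) give $\Pi^\lambda\ge V_\lambda-O(\varepsilon^2)\bar G$. $\square$

**Proof of Theorem 3.** *Step 1: convergence.* Let $(V,w)$ be the solution for $K^*$ in instance $k$. Since $2k\Lambda\kappa^k\to\sigma^2$, we have $q\to2r/\sigma^2$ locally uniformly. Proposition 1 gives $(V,w)\to(\tilde V,\tilde w)$.

The uniform growth in the proof of Proposition 1 keeps the contact points bounded. Their limit points are contact points of $\tilde V$, so $z_\pm\to\tilde z_\pm$ by Assumption 2(ii). For contenders, $\sqrt k\,\Delta\to B$ locally uniformly. The right side of (5) is therefore $\sqrt k\,\mathbb E[S_T]+o(1)$.

We use the following case of Ethier and Kurtz (1986, Chapter 7, Theorem 4.1). Suppose bounded martingales $X^k$ have a common starting point and uniformly vanishing jumps, as do their predictable variations. Suppose also that these variations differ from $\int_0^t a(X^k_u)\,du$ by $o(1)$ on bounded time intervals. If $\sqrt a$ is Lipschitz, then $X^k$ converges weakly to the solution of $dX=\sqrt{a(X)}\,dW$.

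The beliefs have jumps $O(k^{-1/2})$. By (1) with $\varphi=\delta^2$, every contender gives conditional variance
$$(\sigma^2+o(1))\,\delta^2(1-\delta)^2/(k\Lambda),$$
uniformly in $\delta$. So $\delta_{\lfloor k\Lambda t\rfloor}\Rightarrow\tilde\delta_t$ under any of the rules considered. The limit crosses an interior level immediately after reaching it. Rescaled exit times from converging intervals therefore converge jointly with the paths.

*Step 2: stopping at $T$.* Theorem 1 and Lemma 3(b),(c) give
$$\Pi-\Pi^{\pi_k}\le\mathbb E[S_T]+O(1/k).$$

*Step 3: other stopping times.* Fix $\tilde z_-<y_-<z_0<y_+<\tilde z_+$, and let $T'$ be the exit time from $(y_-,y_+)$. For large $k$, we have $T'\le T$ and $V-G\ge c>0$ on $[y_-,y_+]$.

Take any stopping time $N$ and put $M=\min\{N,T'\}$. By Lemma 3(a), $\Pi\le V+O(1/k)$ at every belief. Bounding the continuation payoff at $T'$ in this way, and then using Lemma 3(b),
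$$\begin{aligned}P_N&\le\mathbb E[\rho^MV(\delta_M)]-c\,\mathbb E[\rho^N;N<T']+O(1/k)\\&=V-\mathbb E[S_M]-c\,\mathbb E[\rho^N;N<T']+O(1/k).\end{aligned}$$
Since $0\le\Delta\le O(k^{-1/2})$, we have
$$S_{T'}-S_M\le O(k^{-1/2})\,\rho^N\mathbf 1\{N<T'\}.$$
For large $k$ the term with $c$ absorbs this difference. Hence $P_N\le V-\mathbb E[S_{T'}]+O(1/k)$, uniformly in $N$, and so
$$\Pi-\Pi^{\pi_k}\ge\mathbb E[S_{T'}]-O(1/k).$$

Finally, $\sqrt k\,\mathbb E[S_T-S_{T'}]\le O(1)\,\mathbb E[\rho^{T'}-\rho^T]$, with a constant independent of $y_\pm$. By Step 1, this vanishes as $k\to\infty$ and then $y_\pm\to\tilde z_\pm$. This proves (5).

If the rules have a limit, the integrand in (6) is bounded, and continuous outside a finite set of beliefs. The diffusion spends zero time in that set. Weak convergence and $\rho^{\lfloor k\Lambda t\rfloor}\to e^{-rt}$ then give (6), with discounting controlling large $t$. $\square$

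**Proof of Corollary 1.** Let $w^*=m(\delta^*)$ and $\mathcal E=\pi_\alpha(\delta)$ with $\delta\ne\delta^*$. The affine function $c_{\mathcal E}-c_{\mathcal E^*}$ is nonnegative at $m(\delta)$ and nonpositive at $w^*$.

Since $w^*$ lies strictly between $m(\delta)$ and $\tilde w(\delta)$, this function is nonpositive at $\tilde w(\delta)$. It is negative there unless its slope is zero. So $B(\delta,\mathcal E)\ge B(\delta,\mathcal E^*)$, strictly if $s_{\mathcal E}\ne s_{\mathcal E^*}$.

The diffusion spends positive expected discounted time in every open subinterval before $\tau$, so both claims follow from (6). $\square$

**Proof of Proposition 3.** With $\beta=\gamma-1/2$, the symmetric solution of (2) is
$$\tilde V=A\sqrt{\delta(1-\delta)}\cosh\beta z,\qquad \tilde w=\tfrac12+\beta\tanh\beta z.$$
Tangency to the payoff line $\delta$ requires $\tilde w=1$. The thresholds are therefore $\pm b$, where
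$$\beta\tanh\beta b=\frac12,\qquad\text{that is,}\qquad b=\frac{1}{2\gamma-1}\log\frac\gamma{\gamma-1}.$$

Let $Y(\delta)=\mathbb E_\delta\int_0^\tau re^{-rt}\,\tilde V\,|\tilde w-\tfrac12|\,dt$. The loss rate $B$ is zero for the favorite and $2s|\tilde w-\tfrac12|$ for the underdog. By (6) and symmetry, $\Gamma$ equals $0$, $sY$ and $2sY$ for the three rows of the table. Every rule has $B\le2s|\tilde w-\tfrac12|$, so (5) and Step 1 above give the upper bound $2sY$.

To compute $Y$, write $Y=A\sqrt{\delta(1-\delta)}\,y(z)$ and $q=\gamma(\gamma-1)$. The Feynman–Kac equation is
$$\ddot y-\beta^2y=-q\beta\,|\sinh\beta z|,\qquad y(\pm b)=0.$$
Its solution is even, and for $z\ge0$ it equals
$$y(z)=\frac q2\Big[\frac{\sinh\beta z}{\beta}-z\cosh\beta z+\Big(b-\frac{\tanh\beta b}{\beta}\Big)\cosh\beta z\Big].$$
At the prior,
$$\frac{sY}{\tilde V}=s\,y(0)=\frac{sq}{2}\Big(b-\frac1{2\beta^2}\Big)=\Gamma_0.$$
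This is positive because $\tanh\beta b<\beta b$. Since $\Pi\to\tilde V$, the result follows. $\square$

**Proof of Proposition 4.** With $b$ as above, take $G^\pm=\max\{e^{\pm b/2}\delta,\,1-\delta\}$. This translates $G/(1-\delta)$ in log-odds, so
$$\tilde w^\pm(z)=\tfrac12+\beta\tanh\beta(z\pm b/2).$$
Assumption 2 holds for both problems, and both continuation intervals contain $[-b/4,b/4]$.

On that interval, $\pm(\tilde w^\pm-\tfrac12)\ge\beta\tanh(\beta b/4)>0$. So for some $c>0$, each of the two displays satisfies $\tilde V^+B^++\tilde V^-B^-\ge c$ there.

Let $T''$ be the exit time from $(-b/4,b/4)$. Adding (5) for the two problems shows that the two scaled gaps sum to at least $c\,\mathbb E[1-\rho^{T''}]+o(1)$. By Step 1 of the proof of Theorem 3, this has a positive limit. $\square$
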